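# On the minimax comparison of images with heteroscedastic, strongly mixing errors

Claude

*Autonomous unpublished manuscript*

## Abstract

To decide whether two noisy images differ, a change in intensity must be separated from noise whose variance and spatial correlation are both unknown. We determine how small a change can be detected from one pair of images on a common $d$-dimensional grid of $n$ pixels. The difference of the regression surfaces is Hölder smooth and is measured in $\mathcal L^2$. The errors have bounded $p$th moments, $p>1$, and satisfy a local strong mixing condition with polynomial decay in the pixel distance. The minimax separation rate is the largest of four explicit powers of $n$. The bounds match up to constants, except for a factor $\sqrt{\log n}$ in one boundary case. Under short-range dependence we also find the rate for stationary errors. It follows that heteroscedasticity and dependence can together cost a power of $n$ when neither costs anything alone. For nondegenerate errors, a wild bootstrap has the correct asymptotic level and attains the classical rate throughout the interior of the parameter region where that rate is attainable.

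**Keywords:** Images; regression surfaces; minimax testing; strong mixing; heteroscedastic spatial errors; wild bootstrap

## 1. Introduction

A clinical study often provides a single image of a patient before treatment and a single image after it. The noise level varies over each image, and neighboring errors are dependent. A smooth pattern in the difference of the images may then be a treatment effect, or it may be noise. Without replicates, the two explanations must be told apart from the same pixels.

The comparison of regression functions with independent errors has a long history; see Hall and Hart (1990), Dette and Neumeyer (2001) and, for surfaces, Bowman (2006). For a difference of smoothness $s>d/4$, the smallest detectable $\mathcal L^2$-distance has the classical order $n^{-2s/(4s+d)}$ (Ingster, 1993; Guerre and Lavergne, 2002). Horowitz and Spokoiny (2001) gave a rate-optimal adaptive test that allows heteroscedasticity. Wang and Ye (2010) compared images through an $\mathcal L^2$-distance, with one bootstrap for heteroscedastic errors and another for spatially correlated errors. They left open the case where both features are present.

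The confusion of trend with correlated noise is well known (Opsomer et al., 2001). Work on dependent errors has mainly given sufficient conditions for particular procedures, for example Vilar-Fernández and González-Manteiga (2004), Shao (2010) and Prause and Steland (2017). The closest minimax result known to us is that of Marteau and Sapatinas (2016). In a sequence model with bounded fourth moments and arbitrary dependence, they showed that testing is as hard as estimation, and they recovered the classical rates under an additional condition on the noise. To our knowledge, the separation rate under polynomial mixing has not been determined, even for curves.

Section 2 gives this rate, its counterpart for stationary errors with short-range dependence, and a wild bootstrap for heteroscedastic spatial errors. Section 3 evaluates the rates in examples, and Section 4 contains closing remarks. The proofs are in the Appendix.

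## 2. Testing the equality of images under unknown dependence

### 2.1. Surface model with mixing errors

Let $G=\{1,\dots,N\}^d$ and $n=N^d$. We observe $Y_i(x)=m_i(x/N)+\eta_i(x)$ for $x\in G$ and $i=1,2$. With $\tau=m_1-m_2$ and $\eta=\eta_1-\eta_2$, the difference image is
$$D(x)=\tau(x/N)+\eta(x).\tag{2.1}$$
Conditions are placed only on $\tau$ and $\eta$. Distances between pixels are taken in the maximum norm, and $\|\tau\|$ is the norm of $\mathcal L^2[0,1]^d$.

We assume that $\tau$ lies in the Hölder ball $\mathcal H(s,L)$. That is, its derivatives of order at most $s_0=\lceil s\rceil-1$ are bounded by $L$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $L$.

For an integer $r\ge1$, define the local strong mixing coefficient
$$\alpha(r)=\sup|P(E\cap F)-P(E)P(F)|.\tag{2.2}$$
The supremum is over sets $B\subset G$ of diameter at most $r$, events $E$ determined by $\eta$ on $B$, and events $F$ determined by $\eta$ at distance at least $r$ from $B$. Fix $a,A,\sigma>0$ and $1<p<\infty$. The class $\mathcal E$ consists of all error laws with
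$$E\eta(x)=0,\qquad E|\eta(x)|^p\le\sigma^p,\qquad \alpha(r)\le Ar^{-a}\quad\text{for all }x,r.$$
The law may change from pixel to pixel and with $n$. The subclass $\mathcal E_{\rm st}$ consists of restrictions to $G$ of strictly stationary fields.

**Remark 2.1.** A common assumption for random fields bounds the mixing coefficient of two pixel sets by their smaller cardinality times $Cr^{-b}$ (Tran, 1990). For $b>d$ it implies our condition with $a=b-d$. For $d=1$, all results below also hold with Rosenblatt's coefficient between past and future in place of (2.2).

Let $R_n(\rho,\mathcal E)$ be the infimum over tests of the sum of the largest type I and type II error probabilities for
$$H_0:\tau=0\qquad\text{against}\qquad H_1:\tau\in\mathcal H(s,L),\ \|\tau\|\ge\rho,$$
with errors in $\mathcal E$. We call $\rho_n$ the *minimax rate* if
$$\lim_{c\to0}\liminf_nR_n(c\rho_n,\mathcal E)=1,\qquad\lim_{C\to\infty}\limsup_nR_n(C\rho_n,\mathcal E)=0.$$

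### 2.2. Comparing the surfaces at the optimal rate

The statistic depends on a target accuracy $\varepsilon$, a clipping level $M$ and an integer $J\ge2$. Put $\ell=\lceil N\varepsilon^{1/s}\rceil$. For each level $j\ge0$ with $\ell_j=2^j\ell\le N$, put $h_j=\ell_j/N$. The *cells* of level $j$ are the cubes $\ell_j(z+(0,1]^d)$, $z\in\mathbb Z^d$, contained in $(0,N]^d$. There are $K=\lfloor N/\ell\rfloor^d$ cells of level 0.

Let $\mathcal I$ index the monomials of degree at most $s_0$. Along one edge of each cell, place $J|\mathcal I|$ cubic *blocks* of side $\lfloor\ell_j/(2J|\mathcal I|)\rfloor$, each followed by a gap of the same length. Use the same layout in all cells of a level, and label the blocks by $(i,t)\in\mathcal I\times\{1,\dots,J\}$.

On block $(i,t)$ of cell $Q$, fit a polynomial of degree $s_0$ in the coordinates $x/\ell_j-z$ to $D$ by least squares. Let $V^t_{Qi}$ be its $i$th coefficient. With $\psi_M(y)=\max\{-M,\min(y,M)\}$, define $T=T_0+T_1$, where
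$$T_0=\frac1K\sum_{Q\text{ of level }0}\ \sum_{i\in\mathcal I}\psi_M(V^1_{Qi})\,\psi_M(V^2_{Qi}),$$
$$T_1=\sum_{j:\,h_j^s\ge M/\log n}h_j^{2s+d}\,\#\Big\{(Q,i)\text{ of level }j:\ \min_{t\le J}|V^t_{Qi}|>h_j^s\Big\}.$$
Cross-products avoid the estimation of a variance, as in Chen and Qin (2010). Clipping limits the effect of dependence between blocks, and $T_1$ recovers the large local differences that clipping removes.

The rate involves the two numbers
$$\nu=\frac{a+d}{a(1-1/p)},\qquad\theta=\frac{a+2d}{\nu}.$$
They satisfy $\nu>1$ and $\theta<a+d$. The inequality $\nu<2$ is the usual short-range condition $a(1-2/p)>d$. Put
$$\rho_1=n^{-\frac{2s}{4s+d}},\quad\rho_2=n^{-\frac{2s}{2\nu s+d}},\quad\rho_3=n^{-\frac{s\theta}{d(2s+\theta)}},\quad\rho_4=n^{-\frac{a(2s+d)}{2d(a+d)}},$$
and $\rho^*=\max(\rho_1,\rho_2,\rho_3,\rho_4)$.

**Theorem 2.1.** *Let $d\ge1$, $s>0$, $a>0$ and $1<p<\infty$.*

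*(i) $\lim_{c\to0}\liminf_nR_n(c\rho^*,\mathcal E)=1$.*

*(ii) Take $\varepsilon=\rho^*$ if $\nu\ne2$, and $\varepsilon=\rho^*\sqrt{\log n}$ if $\nu=2$. Take $M=\varepsilon\min(\ell^{a/2},K^{1/2})$, and let $J$ be a sufficiently large constant. For every $\delta>0$ there are $C_1,C_2$ such that, for large $n$, the test that rejects when $T>C_1\varepsilon^2$ has worst-case total error at most $\delta$ at separation $C_2\varepsilon$.*

*In particular, $\rho^*$ is the minimax rate whenever $\nu\ne2$.*

The last three terms arise as follows. Mixing permits rare patches of large errors, and a change in the mean can be carried by such patches alone. The change is then visible only through pairs of patches that are close enough to share the sign of $\tau$. Below $\rho_2$, no such pair is likely to occur. Below $\rho_3$, pairs are rare enough for their agreement to be explained by dependence. Finally, $\rho_4$ is the norm of a smooth bump that the noise can itself produce somewhere in the image.

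If $\nu<2$, then $a>d$, and $(2s+d)(4s+d)>8sd$ gives $\rho_4=o(\rho_1)$. Hence, for $\nu\ne2$, the classical rate is attainable if and only if
$$\nu<2\quad\text{and}\quad\theta(4s-d)\ge4sd.\tag{2.3}$$

Stationarity replaces $\theta$ by the strictly larger number $a+d$.

**Theorem 2.2.** *If $\nu<2$, the minimax rate for errors in $\mathcal E_{\rm st}$ is*
$$\rho_{\rm st}=\max\Big\{\rho_1,\ n^{-\frac{s(a+d)}{d(2s+a+d)}}\Big\}.$$

### 2.3. Bootstrap approximation

The critical value in Theorem 2.1 depends on $A$ and $\sigma$. When the inequalities in (2.3) are strict, it can be replaced by a wild bootstrap quantile (Wu, 1986; Härdle and Mammen, 1993). No variance function or variogram is fitted.

**Algorithm 2.1.** Wild bootstrap at level $\gamma\in(0,1)$ for heteroscedastic spatial errors.

1. Compute $T$ with $\varepsilon=\rho_1$ and $M=\varepsilon\min(\ell^{a/2},K^{1/2})/\log n$.
2. Draw independent $\zeta_{Qi}$ from a fixed bounded distribution with mean 0 and variance 1, and form
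$$T^*=\frac1K\sum_{Q\text{ of level }0}\ \sum_i\zeta_{Qi}\,\psi_M(V^1_{Qi})\,\psi_M(V^2_{Qi}).$$
3. Reject if $T$ exceeds the $(1-\gamma)$-quantile of the conditional law of $T^*$.

**Theorem 2.3.** *Suppose that $\nu<2$, $\theta(4s-d)>4sd$, and $J$ is sufficiently large. Fix $\sigma_0>0$. The following hold uniformly over errors in $\mathcal E$ whose covariance matrix is at least $\sigma_0^2I$.*

*(i) Under $H_0$, the rejection probability of Algorithm 2.1 tends to $\gamma$.*

*(ii) For every $\delta>0$ there is $C$ such that, for large $n$, the power is at least $1-\delta$ for all $\tau\in\mathcal H(s,L)$ with $\|\tau\|\ge C\rho_1$.*

**Remark 2.2.** The covariance condition can always be met by adding independent standard normal variables to the pixels of $D$. This enlarges $\sigma$ and does not increase $\alpha(r)$.

## 3. Examples

### 3.1. Planar images

Take $d=2$, $s=2$ and bounded fourth moments. For $a>4$ the minimax rate is $n^{-2/5}$, and Theorem 2.3 applies. For $a<4$ the rate is $\rho_2=n^{-6a/(11a+16)}$.

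The term $\rho_4$ matters for rough differences under slow mixing. For $d=2$, $s=1/2$, $p=10$ and $a=1/10$, the rate is $\rho_4=n^{-1/28}$.

### 3.2. The joint cost of heteroscedasticity and dependence

Take volume images with a Lipschitz difference and bounded fourth moments, so that $d=3$, $s=1$ and $p=4$. Independent errors belong to $\mathcal E$ for every $a$. Theorems 2.1 and 2.2, together with the Gaussian lower bound in Section A.4, give the following rates.

| Errors | Minimax rate |
|---|---|
| Independent, heteroscedastic | $n^{-2/7}$ |
| Stationary, mixing with $a=9$ | $n^{-2/7}$ |
| Heteroscedastic, mixing with $a=9$ | $\rho_3=n^{-45/167}$ |

With heteroscedasticity, the classical rate returns only at $a=5+\sqrt{73}\approx13.5$.

## 4. Closing remarks

The case left open by Wang and Ye (2010) can be harder than either of the two cases they treated, whichever test is used. Under our mixing condition, Theorem 2.1 measures the loss, and Theorem 2.3 supplies a bootstrap in the interior of the region where there is none.

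Dependence is measured here in pixels, so a correlation function held fixed on the unit cube as the grid is refined is not covered. No smoothness is assumed for the variance function. The tests use $s$, $a$ and $p$, and they discard a fixed fraction of the pixels. We have not studied adaptation, sharp constants, finite-sample performance, or the logarithmic factor at $\nu=2$.

## Appendix. Proofs

The positive constants $c,C$ do not depend on $n$, $\tau$ or the error law. Exponents in bounds of the form $n^{-c}$ also do not depend on $J$. All statements are for large $n$, and all stochastic orders are uniform.

### A.1. Three lemmas

In every application, $\varepsilon\le n^{-c}$ and $\ell\ge n^c$. Thus $K\asymp\varepsilon^{-d/s}$ and $\ell^d\asymp n\varepsilon^{d/s}$.

Let $\beta_{Qi}$ be the Taylor coefficients of $\tau$ at the corner of $Q$, in cell coordinates. They are bounded. The normalized Gram matrices of the blocks converge to positive definite limits, so at level $j$
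$$V^t_{Qi}=\beta_{Qi}+b^t_{Qi}+S^t_{Qi},\qquad|b^t_{Qi}|\le C_bh_j^s.$$
Here $S^t_{Qi}=\sum_xw_x\eta(x)$ is a sum over the block, with $|w_x|\le C\ell_j^{-d}$.

At level 0, write $X^t_{Qi}=\psi_M(V^t_{Qi})$ and $\bar\beta_{Qi}=\psi_{M/2}(\beta_{Qi})$, and let $\langle\cdot\rangle$ denote the average over the $K$ cells. Every point of $[0,N]^d$ lies within $\ell_j$ of a cell of level $j$. Taylor's theorem and the equivalence of norms on polynomials therefore give
$$\sum_i\langle\beta_i^2\rangle+\varepsilon^2\asymp\|\tau\|^2+\varepsilon^2.\tag{A.1}$$

The first two lemmas adapt the coupling proof of the Fuk–Nagaev inequality in Rio (2017, Chapters 5 and 6).

**Lemma A.1.** *Let $U_1,U_2,\dots$ be finitely many real variables with $|U_k|\le R_k$. Suppose they are determined by $\eta$ on sets of diameter at most $r$ and mutual distance at least $r$. Let $U_k^\circ$ be independent variables with the same marginal laws. If $F$ is $\Lambda$-Lipschitz in each coordinate on $\prod_k[-R_k,R_k]$, then*
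$$|EF(U)-EF(U^\circ)|\le4\Lambda\alpha(r)\sum_kR_k.$$

*Proof.* Take $U^\circ$ independent of $U$, and replace the variables one at a time, starting with the last. At step $k$, integrate out those already replaced. This leaves a $\Lambda$-Lipschitz function $f$ of the $k$th coordinate that depends only on $U_1,\dots,U_{k-1}$. The change in expectation is
$$\int_{-R_k}^{R_k}\operatorname{Cov}\big(f'(y),1\{U_k>y\}\big)\,dy,$$
and the integrand is at most $2\Lambda\alpha(r)$ in absolute value. ∎

For $d=1$, order the blocks from left to right, here and below. Only Rosenblatt's coefficient is then used.

**Lemma A.2.** *Let $S=\sum_xw_x\eta(x)$ be a sum over a cube of side at most $\ell$, with $|w_x|\le C_0\ell^{-d}$. Put $v=\ell^{-d}$ if $\nu\ne2$, and $v=\ell^{-d}\log n$ if $\nu=2$. Fix $q\ge1$. If $u>0$ is below a suitable constant, $u\le M$ and $u^{1-\nu}\le C_0M\ell^d$, then*
$$E\min(S^2,4M^2)\le C(v+Mu),\qquad E(|S|-M/2)_+\le C\{u+M(v/M^2)^q\}.$$

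*Proof.* Put $a'=a(1-1/p)$ and $k=\lceil(C_1u)^{-1/a'}\rceil$, with $C_1$ to be chosen. Clip each $\eta(x)$ at $k^{a/p}$ and center it. This changes $S$ by at most $Ck^{-a'}\le Cu$ in $L^1$.

Cut the cube by a lattice of mesh $k$, and split the pieces into $2^d$ classes by parity. Pieces of one class are at distance at least $k$. Since $d+a/p=a'(\nu-1)$, the sum over one piece is bounded by
$$R=C\ell^{-d}k^{d+a/p}\le CC_1^{1-\nu}M,$$
where the constants $C$ do not depend on $C_1$. Choose $C_1$ so that $qR\le M'=2^{-d-1}M$. By Lemma A.1, making the pieces of a class independent changes the expectation of a 1-Lipschitz function of their sum by at most $Ck^{a/p}k^{-a}\le Cu$.

For $p>2$, the inequality of Davydov (1968), $|\operatorname{Cov}(U,U')|\le C\alpha^{1-2/p}\|U\|_p\|U'\|_p$, bounds the covariance of two clipped errors by $C(1+|x-y|)^{-a(1-2/p)}$. For $p\le2$, their second moments are at most $Ck^{-a(1-2/p)}$. In both cases the variances of the pieces add up to at most
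$$v'=C\big(v+\ell^{-d}k^{d-a(1-2/p)}\big)\le C(v+Mu).$$

Let $S^\circ$ be the sum of the independent pieces of one class. For $y\ge qR$ the summands are bounded by $y/q$, so the inequality of Bennett (1962) gives $P(|S^\circ|>y)\le2(eqv'/y^2)^q$. Hence
$$E(S^\circ)^2\le v',\qquad E(|S^\circ|-M')_+\le CM(v'/M^2)^q.$$
The functions $\min(y^2,4M^2)$ and $(|y|-M')_+$ are Lipschitz with constants $4M$ and 1. Transferring these bounds to the original sums, combining the $2^d$ classes and using $u\le M$ proves the lemma. ∎

**Lemma A.3.** *Suppose that $M\ge\varepsilon n^c$, $M^2\ell^{-a}\le C\varepsilon^2$, and $P(|S^t_{Qi}|>h_j^s)\le n^{-c}$ for all blocks used in $T_1$. Let $cJ\ge a/d$.*

*(i) Under $H_0$, $T_1=O_P(\rho_4^2)+o_P(\varepsilon^2)$.*

*(ii) For $\tau\in\mathcal H(s,L)$, $T_1\ge c'\sum_i\langle(\beta_i-\bar\beta_i)^2\rangle$ with probability tending to one.*

*Proof.* (i) Applying (2.2) $J-1$ times shows that a pair $(Q,i)$ is counted with probability at most $n^{-cJ}+C\ell_j^{-a}\le C\ell_j^{-a}$. With $h_*=N^{-a/(a+d)}$, the expected count at level $j$ is therefore at most $C(h_*/h_j)^{a+d}$. For any constant $R\ge1$, the levels with $h_j>Rh_*$ contribute nothing, except with probability $CR^{-a-d}$.

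The remaining levels have expected contribution at most $CN^{-a}\sum_jh_j^{2s-a}$. If $2s>a$, this is at most $C_Rh_*^{2s+d}=C_R\rho_4^2$. If $2s\le a$, the restriction $h_j^s\ge M/\log n$ bounds each of the $O(\log n)$ terms by $CM^2\ell^{-a}(\varepsilon\log n/M)^{a/s}$. Their sum is $o(\varepsilon^2)$.

(ii) Call a pair $(Q',i)$ at a level $j$ used in $T_1$ *large* if $|\beta_{Q'i}|>(C_b+2)h_j^s$. A large pair is counted with probability at least $1-Jn^{-c}$. By Markov's inequality, with probability tending to one, $T_1$ is at least half of the total weight $\sum h_j^{2s+d}$ of the large pairs.

Consider a cell $Q$ of level 0 with $y=\max_i|\beta_{Qi}|>M/2$. Since $\varepsilon=o(M)$, we have $|\tau(x/N)|\ge cy$ at some $x\in Q$. Take the highest level $j$ with $h_j^s\le c_0y$, where $c_0$ is a small constant. As $y$ is bounded, $h_j^s\asymp y$, so this level is used in $T_1$. By Taylor's theorem, a cell of level $j$ within distance $\ell_j$ of $x$ has a large coefficient. Assign $Q$ to that pair.

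Each large pair receives at most $C2^{jd}$ cells, and each of these contributes at most $Ch_j^{2s}/K$ to $\sum_i\langle(\beta_i-\bar\beta_i)^2\rangle$. Since $2^{jd}/K\asymp h_j^d$, the claim follows. ∎

### A.2. Upper bounds

*Proof of Theorem 2.1(ii).* The choice of $\varepsilon$ and the definitions of $\rho_1,\rho_2,\rho_3$ give, respectively,
$$v\le C\varepsilon^2K^{1/2},\qquad\varepsilon^\nu\ell^dK^{1/2}\ge c,\qquad\varepsilon^\nu\ell^{d+a/2}\ge c.\tag{A.2}$$
The last inequality says that $\varepsilon^2\ell^\theta\ge c$, so $\ell\ge n^c$. Since $\theta<a+d$, we obtain
$$\varepsilon n^c\le M\le\varepsilon\min(\ell^{a/2},K^{1/2}),\qquad v\le n^{-c}M^2,\qquad\varepsilon^{1-\nu}\le CM\ell^d.\tag{A.3}$$
Only these properties of $M$ will be used.

Apply Lemma A.2 with $u=\varepsilon$ and a large $q$. At level 0 it yields
$$E(|S^t_{Qi}|-M/2)_+\le C\varepsilon,\qquad\operatorname{Var}X^t_{Qi}\le C(v+M\varepsilon)\le C\varepsilon^2K^{1/2}.\tag{A.4}$$
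At every level, its first inequality gives
$$P(|S^t_{Qi}|>M/\log n)\le C(\log n)^2(v/M^2+\varepsilon/M)\le n^{-c}.$$
Thus Lemma A.3 applies.

The function $\mu\mapsto E\psi_M(\mu+S^t_{Qi})$ is nondecreasing and 1-Lipschitz. By (A.4), it is within $C\varepsilon$ of $\mu$ for $|\mu|\le M/2$. Hence $EX^t_{Qi}$ is within $C\varepsilon$ of a number between $\bar\beta_{Qi}$ and $\beta_{Qi}$. Consequently
$$|EX^t_{Qi}|\le|\beta_{Qi}|+C\varepsilon,\qquad EX^1_{Qi}\,EX^2_{Qi}\ge\bar\beta_{Qi}^2-C\varepsilon(|\beta_{Qi}|+\varepsilon).\tag{A.5}$$

Let $T_0^\circ$ be $T_0$ computed from independent copies of the $X^t_{Qi}$. By (A.1), (A.4) and (A.5),
$$\operatorname{Var}T_0^\circ\le C\varepsilon^2(\|\tau\|^2+\varepsilon^2).$$
The statistic $T_0$ is $(M/K)$-Lipschitz in each of its $2K|\mathcal I|$ arguments. For every 1-Lipschitz $f$, Lemma A.1 therefore gives
$$|Ef(T_0)-Ef(T_0^\circ)|\le CM^2\ell^{-a}\le C\varepsilon^2.\tag{A.6}$$
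In particular, $E|T_0-ET_0^\circ|\le C\varepsilon(\|\tau\|+\varepsilon)$.

Under $H_0$, (A.5) and Lemma A.3(i) now give $T=O_P(\varepsilon^2)$. In general, (A.1), (A.5) and Lemma A.3(ii) give
$$T\ge c\|\tau\|^2-O_P\{\varepsilon(\|\tau\|+\varepsilon)\}.\tag{A.7}$$
Choose $C_1$ and then $C_2$ large. ∎

*Upper bound in Theorem 2.2.* Since $\nu<2$, Davydov's inequality makes the covariances summable, so
$$\operatorname{Var}\sum_xw_x\eta(x)\le C\sum_xw_x^2.\tag{A.8}$$
Take $\varepsilon=\rho_{\rm st}$, so that $\varepsilon^2\ell^d\asymp K^{-1/2}+\ell^{-a}\le n^{-c}$. Take $M=C_3\ell^{-d/2}$, with $C_3$ so large that $P(|S^t_{Qi}|\ge M/2)\le1/2$ at level 0. Then $M\ge\varepsilon n^c$ and $M^2(\ell^{-a}+K^{-1/2})\le C\varepsilon^2$.

At the levels used in $T_1$ we have $\ell/\ell_j\le C(\varepsilon\log n/M)^{1/s}$. Chebyshev's inequality gives
$$P(|S^t_{Qi}|>h_j^s)\le C(\log n)^2(\ell/\ell_j)^d\le n^{-c},$$
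so Lemma A.3 applies.

Replace $T_0$ by $\sum_i(W_i+\langle V_i^1\rangle^2)$, where $W_i=\langle X_i^1X_i^2\rangle-\langle X_i^1\rangle\langle X_i^2\rangle$. The variable $W_i$ is $(2M/K)$-Lipschitz in each argument. For independent arguments its variance is at most $CM^4/K$, by the Efron–Stein inequality. Lemma A.1 then gives
$$W_i=\frac1{2K^2}\sum_{Q,Q'}\ \prod_{t=1}^2\big(EX^t_{Qi}-EX^t_{Q'i}\big)+O_P(\varepsilon^2).$$

By stationarity, the function $\mu\mapsto E\psi_M(\mu+S^t_{Qi})$ does not depend on $Q$. The double sum therefore vanishes under $H_0$. This function is nondecreasing and 1-Lipschitz, with slope at least $1/2$ on $[-M/2,M/2]$. Hence in general each product is at least
$$\tfrac14(\bar\beta_{Qi}-\bar\beta_{Q'i})^2-C\varepsilon(|\beta_{Qi}|+|\beta_{Q'i}|+\varepsilon).$$

By (A.8), $\langle V^1_i\rangle=\langle\beta_i\rangle+O_P(\varepsilon)$. Finally,
$$\langle\beta_i^2\rangle\le C\big\{\langle\bar\beta_i^2\rangle-\langle\bar\beta_i\rangle^2+\langle\beta_i\rangle^2+\langle(\beta_i-\bar\beta_i)^2\rangle\big\}.$$
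Together with Lemma A.3 and $\rho_4=o(\rho_1)$, these bounds show that the modified statistic is $O_P(\varepsilon^2)$ under $H_0$ and satisfies (A.7). ∎

### A.3. Proof of Theorem 2.3

Here $v=\ell^{-d}\asymp\varepsilon^2K^{1/2}$. The last two quantities in (A.2) grow as positive powers of $n$. Thus (A.3) holds for the $M$ of Algorithm 2.1, and Lemma A.2 applies even with $u=\varepsilon n^{-c}$ for a small $c$. Moreover,
$$M^2\ell^{-a}=o(\varepsilon^2),\qquad M^2/K=o(\varepsilon^2).\tag{A.9}$$
Let $\Gamma=K^{-2}\sum_{Q,i}(X^1_{Qi}X^2_{Qi})^2$ be the conditional variance of $T^*$.

(i) Work along any sequence of admissible null laws. For a block of level 0, write $S$ for $S^t_{Qi}$ and $X=\psi_M(S)$. Lemma A.2 gives $EX=o(\varepsilon)$.

For $y\ge M$, apply the same lemma with $y$ and $u(M/y)^{1/(\nu-1)}$ in place of $M$ and $u$. Since $1/(\nu-1)>1$,
$$E(S-X)^2=2\int_M^\infty E(|S|-y)_+\,dy\le C(Mu+v^2/M^2)=o(v).$$
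The least squares weights return the value 1 on a monomial bounded by 1. Hence $\sum|w_x|\ge1$ and $\sum w_x^2\ge\ell^{-d}$. The covariance condition and (A.8) now give $\operatorname{Var}X\asymp v$.

It follows that $\varsigma^2=\operatorname{Var}T_0^\circ\asymp v^2/K\asymp\varepsilon^4$ and $ET_0^\circ=o(\varsigma)$. By (A.9), the summands of $T_0^\circ$ are uniformly $o(\varsigma)$. Lindeberg's theorem, (A.6), (A.9) and Lemma A.3(i) give $T/\varsigma\to\mathcal N(0,1)$ in distribution.

For independent arguments, $\Gamma$ has mean $\varsigma^2+o(\varepsilon^4)$ and variance at most $C(M^2/K)^2\varepsilon^4=o(\varepsilon^8)$. It is $(2M^3/K^2)$-Lipschitz in each argument. By Lemma A.1,
$$E|\Gamma-\varsigma^2|\le o(\varepsilon^4)+CM^4\ell^{-a}/K=o(\varepsilon^4).$$
Lindeberg's theorem, applied conditionally, shows that the law of $T^*/\varsigma$ tends to $\mathcal N(0,1)$ in probability. This proves (i).

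(ii) By (A.4) and (A.5),
$$E(X^t_{Qi})^2\le\min\{M^2,\ C(\varepsilon^2K^{1/2}+\beta_{Qi}^2)\}.$$
Using Lemma A.1 and $M^2\le\varepsilon^2K$, we obtain $E\Gamma\le C\varepsilon^2(\|\tau\|^2+\varepsilon^2)$. The bootstrap quantile is at most $(\Gamma/\gamma)^{1/2}$, so (A.7) proves (ii). ∎

### A.4. Lower bounds

We may take $Y_2=0$, so that only $D$ is observed. Suppose that a random alternative satisfies $\|\tau\|\ge\rho$ with probability at least $1-\delta_1$. Suppose also that the resulting law of $D$ is within total variation distance $\delta_2$ of an admissible null law. Then $R_n(\rho,\cdot)\ge1-\delta_1-\delta_2$. We construct such alternatives with $\delta_1,\delta_2$ arbitrarily small.

**A random surface.** Fix a nonzero smooth function $\chi$ supported in $[-1/2,1/2]^d$, with $0\le\chi\le1$. Let $\ell\to\infty$ and $h=\ell/N\to0$. Attach independent uniform marks to the sites of $\mathbb Z^d$. Put $I_z=1$ if $z$ has the smallest mark within distance $2\ell$, and $I_z=0$ otherwise, as in the hard-core model of Matérn (1960). Independently, let $\xi_z\in\{0,\pm1\}$ be independent and symmetric, with $P(\xi_z\ne0)=\vartheta$. Define
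$$g(x)=\sum_z\xi_zI_z\,\chi\{(x-z)/\ell\}.$$
This field is stationary and symmetric, and its bumps have disjoint supports. There is a constant $c_0$ such that $\varepsilon g(N\cdot)\in\mathcal H(s,L)$ whenever $\varepsilon\le c_0h^s$.

The number of bumps inside $[0,N]^d$ has mean of order $\vartheta h^{-d}$. Its variance is at most a constant times its mean, because sites more than $4\ell$ apart are selected independently and only boundedly many selected sites lie within $4\ell$ of a given one. Therefore
$$P\big(\|g(N\cdot)\|^2\ge c\vartheta\big)\ge1-Ch^d/\vartheta.\tag{A.10}$$

Say that a field has *reach* $w$ if its value at $x$ is a function of independent variables attached to the sites within distance $w$ of $x$. Thus $g$ has reach $3\ell$.

**Lemma A.4.** *(i) Suppose that a field of reach $w$ agrees with a fixed deterministic field on each given set of diameter $6w$ with probability at least $1-y$. Then $\alpha(r)\le y\,1\{r\le2w\}$.*

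*(ii) Let $D$ have law $P_g$ given $g$, with mixing coefficients at most $\alpha_0(r)$. Suppose that its conditional law on any set depends only on the values of $g$ on that set. Suppose also that $P_g$ and $P_{g'}$ are within total variation distance $y$ whenever $g$ and $g'$ differ only on a set of diameter $18\ell$. Then the unconditional law satisfies*
$$\alpha(r)\le\alpha_0(r)+y^2\,1\{r\le6\ell\}.$$

*Proof.* Let $e$ and $f$ be bounded functions of two subfamilies of a family of independent variables. Let $e',f'$ be their values after the shared variables are redrawn. Then $e$ is independent of $f'$, and $e'$ of $f$, so
$$\operatorname{Cov}(e,f)=\tfrac12E(e-e')(f-f').$$
For a field of reach $w$, the two pixel sets in (2.2) share variables only if $r\le2w$. Redrawing these changes the field only on a set of diameter $6w$. The same is true of past and future when $d=1$.

For (i), take $e=1_E$ and $f=1_F$. For (ii), take $e=P_g(E)$ and $f=P_g(F)$, and add the expected conditional covariance. ∎

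**Choice of scale.** In the first four constructions, take $\vartheta=1$ and $\varepsilon=c_1\rho$. Here $\rho$ is $\rho^*$ or $\rho_{\rm st}$, and $c_1$ is a small constant chosen last. Put $\ell=\lceil N(\varepsilon/c_0)^{1/s}\rceil$. Each construction is used when its term attains the maximum defining $\rho$. By (A.10), $\tau=\varepsilon g(N\cdot)$ has norm at least $c\varepsilon$ with probability tending to one.

**The term $\rho_1$.** This is the construction of Ingster (1993). Use independent $\mathcal N(0,\sigma_1^2)$ errors whose $L^p$ norm is $\sigma/2$. Put a bump of height $\varepsilon$, with an independent random sign, in each of the $K$ cubes of side $\ell$. The likelihood ratio of the mixture has second moment at most
$$\cosh(C\varepsilon^2\ell^d)^K\le\exp(Cn^2\varepsilon^{4+d/s})\le\exp(Cc_1^4).$$
This proves the bound $\rho_1$ in both theorems.

**The second term of $\rho_{\rm st}$.** Let $D$ be $\varepsilon g$ plus the same Gaussian errors. Given $g$, this is an alternative with stationary errors. Unconditionally, $D$ is centered and stationary, with $L^p$ norm at most $\sigma$.

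Lemma A.4(ii) applies with $\alpha_0=0$ and $y=C\varepsilon\ell^{d/2}$. Since $\varepsilon^2\ell^{a+d}\le Cc_1^2$, the unconditional law lies in $\mathcal E_{\rm st}$ for small $c_1$. The mixture of alternatives is thus itself a null law. This completes the proof of Theorem 2.2.

**The term $\rho_3$.** Put
$$\pi=(C_4\varepsilon)^{p/(p-1)},\qquad k=\lfloor c_2\pi^{-1/a}\rfloor,\qquad\lambda=\pi/(2k-1)^d\asymp\varepsilon^\nu,$$
where $C_4$ and $c_2$ do not depend on $c_1$. Because $\rho\ge\rho_3$, we have $k^{a+d}\asymp\varepsilon^{-\nu}=O(\ell^{d+a/2})$, and hence $k=o(\ell)$.

Independently of $g$, declare each site a *seed* independently with probability $\lambda$. Let $Z(x)$ count the seeds at distance less than $k$ from $x$. Then $EZ(x)=\pi$ and $EZ(x)^p\le C\pi$. Set
$$D(x)=\varepsilon g(x)Z(x)/\pi.\tag{A.11}$$
Choose $C_4$ so that $\|\varepsilon Z(x)/\pi\|_p\le\sigma/2$.

Given $g$, the mean of $D$ is $\varepsilon g$, and its errors have $L^p$ norm at most $\sigma$. Lemma A.4(i) bounds their mixing coefficients by $C\pi\,1\{r\le2k\}$. For small $c_2$ this is at most $Ar^{-a}/2$, so (A.11) is an admissible alternative.

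Unconditionally, $D$ is centered and stationary. A change of $g$ on a set of diameter $18\ell$ affects $D$ only if a seed lies within distance $k$ of that set. Lemma A.4(ii) therefore applies with $y=C\ell^d\lambda$. When $\rho=\rho_3$,
$$y^2\ell^a\le C(\varepsilon^2\ell^\theta)^\nu\le Cc_1^{2\nu}.$$
For small $c_1$, the mixture is again a null law.

**The term $\rho_2$.** Keep the alternatives (A.11). For the null law, give each seed $z$ its own independent copy $g_z$ of $g$, and put
$$D'(x)=\frac\varepsilon\pi\sum_{\text{seeds }z:\ |z-x|<k}g_z(x).$$
This field is centered and stationary, has reach $k$, and is bounded by $\varepsilon Z/\pi$. By Lemma A.4(i), its law lies in $\mathcal E$.

If the seeds within distance $k$ of $G$ are more than $8\ell$ apart, the restrictions of $g$ to their neighborhoods are independent. Given such seeds, $D$ and $D'$ have the same law. When $\rho=\rho_2$, their total variation distance is thus at most
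$$Cn\ell^d\lambda^2\le Cn^2\varepsilon^{2\nu+d/s}\le Cc_1^{2\nu}.$$

**The term $\rho_4$.** Take $\ell=\lfloor c_1N^{d/(a+d)}\rfloor$, $\vartheta=Rh^d$ for a large constant $R$, and $D=c_0h^sg$. Given $g$, this is an alternative with zero errors. By (A.10), its norm is at least $ch^{s+d/2}\asymp\rho_4$ with probability at least $1-C/R$.

Unconditionally, $D$ is centered and bounded by $\sigma$. Lemma A.4(i) gives $\alpha(r)\le CRh^d\,1\{r\le6\ell\}$. Since $h^d\ell^a\le c_1^{a+d}$, this is a null law when $c_1$ is small in terms of $R$. Theorem 2.1(i) follows. ∎

**Remark A.1.** Theorem 2.1(i) remains true when the errors are required to have the multiplicative form $\eta_i(x)=\sigma_i(x)e_i(x)$, with $0\le\sigma_i\le1$ and $(e_1,e_2)$ stationary. The only nonstationary errors above are those of the alternatives (A.11). For $\rho_2$ and $\rho_3$, let $Y_1,Y_2$ be the positive and negative parts of the difference image. The alternatives then have $\sigma_1=g_+$, $\sigma_2=g_-$ and $e_1=e_2=\varepsilon(Z/\pi-1)$. Under the null laws, the pair of images is stationary, with equal means by symmetry.
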